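\documentclass[12pt]{article}
\usepackage[left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb{E}}
\def\D{\mathbb{D}}
\def\Q{\mathcal{Q}}
\def\LL{\mathcal{L}}
\def\opt{\mathsf{OPT}}
\def\post{\mathsf{POST}}
\def\elat{\mathsf{ELAT}}
\def\len{\mathsf{LEN}}
\def\pc{\mathsf{PC}}

\begin{document}

\title{Master Tours for the A Priori Traveling Repairman\\ with Uncertain Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em a priori} traveling repairman problem, the vertices of a symmetric metric are active independently at random. A master tour is fixed in advance, and its cost is the expected sum of arrival times when inactive vertices are skipped. We ask how well one master tour can do if the activation probabilities are known only roughly. Its {\em regret} is the largest ratio, over all admissible probabilities, between its cost and that of the best master tour for those probabilities. If each probability is known up to a factor $R$, the best regret that can be guaranteed is $\Theta(\sqrt R)$. If the probabilities are known up to one common multiplier in $[1,\Lambda]$, with $\Lambda\ge2$, it is $\Theta(\log\Lambda)$. With both kinds of error it is the median of $\sqrt R$, $(R\Lambda)^{1/4}$ and $R$, up to a factor $O((R\Lambda)^{\epsilon})$ for any fixed $\epsilon>0$. The upper bounds come from deterministic polynomial-time algorithms and hold even against re-optimization. The lower bounds hold on stars and need no complexity assumption.
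\end{abstract}

\noindent\textbf{Keywords} Traveling Repairman Problem, A Priori Optimization, Robustness, Approximation Algorithms

\section{Introduction}

A stochastic optimization model replaces an unknown input by a distribution. That distribution is usually an estimate, and it may drift while the computed solution remains in use. It is therefore natural to look for solutions that are good for a whole range of distributions.

This matters particularly in {\em a priori} optimization~(\cite{BJO90}), whose purpose is to keep one solution for a long time. In the {\em a priori} traveling repairman problem (TRP), this solution is an ordering of all potential customers. Each day, the customers who need service are visited in that order, and the cost is their total waiting time. Constant-factor approximations are known when customers are independent and their probabilities are given~(\cite{ES18,GNN19}).

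This paper studies two ways in which the given probabilities can be wrong. Each customer's probability may be misestimated separately. Alternatively, the relative frequencies may be right while the overall level of demand changes, say with the season. The starting point is a lemma of G{\o}rtz, Nagarajan and Navidi~\cite[Lemma 2.3]{GNN19}, which they use to round probabilities: lowering each probability by a factor of at most $R$ lowers the cost of a tour by a factor of at most $R^3$. Hence a tour that is good for the estimates loses at most $O(R^3)$. We ask how much must be lost by a tour that is designed with the uncertainty in mind.

\subsection{Problem Definition.}

We are given a set $V$ of $n$ vertices, a root $r\notin V$, and symmetric distances $d$ on $V\cup\{r\}$ that obey the triangle inequality. Vertices may be co-located. A vector $q\in[0,1]^V$ defines a random active set $A$, which contains each $v$ independently with probability $q_v$. A master tour $\tau$ is an ordering of $V$. The repairman starts at $r$ and visits $A$ in this order, and the {\em latency} of an active vertex is the distance traveled before serving it.

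Let $\elat_\tau(q)$ be the expected sum of latencies and let $\opt(q)=\min_\tau\elat_\tau(q)$. Let $\post(q)$ be the expected sum of latencies under {\em re-optimization}, where the best order is chosen after seeing $A$. Clearly $\post(q)\le\opt(q)$.

The algorithm does not know $q$. It receives estimates $p\in[0,1]^V$ and numbers $R,\Lambda\ge1$, and is told that $q$ lies in
$$\Q(p,R,\Lambda)=\left\{q\in[0,1]^V:\ \lambda p\le q\le R\lambda p\ \mbox{ for some }\lambda\in[1,\Lambda]\right\}.$$
Inequalities between vectors are coordinatewise. We call $\lambda$ the {\em demand level}. The {\em regret} of $\tau$ is the supremum of $\elat_\tau(q)/\opt(q)$ over this set. We may assume $p_v>0$ and $d(r,v)>0$ for all $v$, since other vertices can be placed first at no cost. For statements about running time, all data are rational.

\subsection{Results.}

Our main result settles the case of separate errors.

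\begin{theorem}\label{thm:box}
There is a deterministic polynomial-time algorithm that finds a master tour $\tau$ with
$$\elat_\tau(q)\le O(\sqrt R)\cdot\post(q)\qquad\mbox{for all }q\in\Q(p,R,1).$$
For every $R$ there is an instance on a star, with $\Lambda=1$, where every master tour has regret $\Omega(\sqrt R)$.
\end{theorem}

An unknown demand level is much cheaper, but it is not free.

\begin{theorem}\label{thm:ray}
There is a deterministic polynomial-time algorithm that finds a master tour $\tau$ with
$$\elat_\tau(q)\le O(1+\log\min\{\Lambda,n\})\cdot\post(q)\qquad\mbox{for all }q\in\Q(p,1,\Lambda).$$
For every $\Lambda\ge2$ there is an instance on a star, with $R=1$, uniform probabilities and $n=\Theta(\Lambda\log\Lambda)$, where every master tour has regret $\Omega(\log\Lambda)$.
\end{theorem}

So in the uniform model of \cite{ES18}, not knowing the single activation probability costs a factor $\Theta(\log n)$ in the worst case. For the {\em a priori} traveling salesman problem (TSP) it costs only a constant; see the end of Section~\ref{sec:ray}.

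One might expect the two losses to multiply when both errors are present. This is false. Define
$$F(R,\Lambda)=\begin{cases}\sqrt R&\mbox{if }\Lambda\le R,\\ (R\Lambda)^{1/4}&\mbox{if }R\le\Lambda\le R^3,\\ R&\mbox{if }\Lambda\ge R^3.\end{cases}$$

\begin{theorem}\label{thm:both}
For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm that finds a master tour $\tau$ with
$$\elat_\tau(q)\le O\big((R\Lambda)^\epsilon F(R,\Lambda)\big)\cdot\post(q)\qquad\mbox{for all }q\in\Q(p,R,\Lambda).$$
For all $R,\Lambda$ there is an instance on a star where every master tour has regret $\Omega(F(R,\Lambda))$.
\end{theorem}

At $\Lambda=R^3$, for example, the regret can be $\Omega(R)$, while the product of the two separate losses is $O(\sqrt R\log R)$. Unlike the first two theorems, Theorem~\ref{thm:both} leaves a gap, namely the factor $(R\Lambda)^\epsilon$. All three lower bounds also apply to the expected cost of a random master tour. We have not optimized any constants.

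\subsection{Related Work.}

Van Ee and Sitters~\cite{ES18} gave a constant-factor approximation for {\em a priori} TRP with uniform probabilities. G{\o}rtz, Nagarajan and Navidi~\cite{GNN19} extended it to arbitrary independent probabilities by a reduction. Both guarantees are stated against $\opt$, for known probabilities. Lemmas 2.2 and 2.3 of \cite{GNN19} imply that their tour has regret $O((R\Lambda)^3)$. We know of no other earlier bound on this regret.

For {\em a priori} TSP, Shmoys and Talwar~\cite{ST08} gave a randomized $4$-approximation, improved to $3.1$ in \cite{BNPV23}. A perturbation lemma for tour length, with exponent $2$, appears in \cite{CPT25}. The recent work \cite{MMT27} treats an online prize-collecting TSP given one sample from each request distribution. If nothing is known about the active set, one obtains the universal TSP, whose best ratio lies between $\Omega(\log n)$ and $O(\log^2n)$~(\cite{JLNRS05,GHR06,GKSS10}). Regret for TSP with uncertain edge lengths is studied in \cite{GMP20}. For stochastic set cover, the effect of not knowing the number of requests is studied in \cite{GGLMSS08}.

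For deterministic TRP, Blum et al.~\cite{BCCPRS94} gave the first constant-factor approximation, and \cite{CGRT03} obtained the ratio $3.59$. Our use of prize-collecting trees at geometric scales goes back to \cite{BCCPRS94}. A loop that adds profitable trees until none remains is also used in \cite{MMT27}. Gathering vertices into clusters of unit probability mass is an idea of Karger and Minkoff~\cite{KM00}. The hierarchy in Section~\ref{subsec:block} adapts the sparse partitions of \cite{AP90,JLNRS05}.

We use two results as black boxes. A subgraph $T$ is {\em rooted} if it is connected and contains $r$. We write $d(T)$ for its length and $d(v,T)$ for the distance from $v$ to its nearest vertex. For a vector $w$ and a set $X$, let $w(X)=\sum_{v\in X}w_v$.

\begin{theorem}[\cite{GW95}; see \cite{ABHK11} for this form]\label{thm:gw}
Given penalties $\pi\ge0$ on $V$, one can find in deterministic polynomial time a rooted tree $T$ with $d(T)+2\pi(V\setminus T)\le2\big(d(T')+\pi(V\setminus T')\big)$ for every rooted tree $T'$.
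\end{theorem}

\begin{theorem}[Goel and Post {\cite[Theorem 4.4]{GP10}}]\label{thm:gp}
Given demands on the vertices, let the $f$-cost of a rooted tree spanning them be $\sum_ed(e)f(m_e)$, where $m_e$ is the demand below edge $e$. One can find in deterministic polynomial time a single tree whose $f$-cost is at most $55.58$ times the minimum, for every concave non-decreasing $f$ with $f(0)=0$.
\end{theorem}

\section{{\em A Priori} TRP with Misestimated Probabilities}\label{sec:box}

Here we prove the upper bound in Theorem~\ref{thm:box}. Let $\D=\{2^i:i\in\mathbb Z\}$. Sums over the scale variables $x,x',y,z,\delta$ range over $\D$. Rounding up, we assume $R\in\D$. We write $B(v,\delta)$ for the closed ball, and $\alpha\lesssim\beta$ for $\alpha=O(\beta)$.

Algorithm~\ref{alg:layers} splits $V$ into {\em layers} $V_x$. We call $x$ the {\em price} of the vertices in $V_x$: it is roughly the distance traveled per active vertex in that layer. For later use, the input is any positive weight vector $w$.

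\begin{algorithm}[ht]
\caption{\textsc{Layers}$(w)$}\label{alg:layers}
\begin{algorithmic}[1]
\State $U\gets V$, and $x\gets$ the largest element of $\D$ below $\min_vd(r,v)/(1+6w(V))$.
\While{$U\ne\emptyset$}
\State Move all $v\in U$ with $d(r,v)\le x$ into a new layer $V_x$, and set $T_x\gets\{r\}$.
\State Among the $u\in U$ with $w(B(u,x)\cap U)\ge1$, pick a maximal set $Z$ of {\em centers} with pairwise distances more than $2x$.
\State Put each vertex of $U$ within distance $2x$ of $Z$ in the {\em cell} $C_u$ of its nearest center $u$.
\Loop
\State Get $T$ from Theorem~\ref{thm:gw}, with $\pi_u=3x\,w(C_u)$ for $u\in Z$ and $\pi_u=0$ otherwise.
\State If $d(T)\ge2\pi(T)$, leave the loop.
\State Add $T$ to $T_x$. For each $u\in Z\cap T$, move $C_u$ from $U$ to $V_x$ and delete $u$ from $Z$.
\EndLoop
\State $x\gets2x$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:box} splits each layer into {\em blocks} according to local sparsity, and then orders the blocks. It calls a procedure \textsc{BlockTour}, described in Section~\ref{subsec:block}. The condition in Step~\ref{step:g} is vacuous for $g=R$, so $g(v)$ is well defined.

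\begin{algorithm}[ht]
\caption{A master tour for $\Q(p,R,1)$}\label{alg:box}
\begin{algorithmic}[1]
\State Run \textsc{Layers}$(p)$.
\State\label{step:g} For $v\in V_x$, let $g(v)$ be the least $g\in\{1,2,4,\dots,R\}$ such that
$$p(B(v,\delta)\cap V_x)\ge\frac{\delta}{gx}\qquad\mbox{for all }\delta\in\D\mbox{ with }\frac{gx}{R}\le\delta<x.$$
\State Order each block $V_{x,g}=\{v\in V_x:g(v)=g\}$ by \textsc{BlockTour}, with scales $y=gx/R$ and $x$, and parameters $k=2$ and $h_\delta=g^{1/3}(x/\delta)^{1/4}$.
\State \Return the concatenation of the blocks in non-decreasing order of $xg^{5/6}$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Analysis.}

The latency of a concatenation is bounded by a sum of products, each being the length of one block times the mass of the same or a later block. We compare both factors with the expected optimum $\Phi_q(z)$ of a prize-collecting problem with penalty $z$. The sum of $\Phi_q(z)^2/z$ over all scales is $O(\post(q))$, so the products can be added up by Cauchy--Schwarz. These tools are in Section~\ref{subsec:tools}.

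In Section~\ref{subsec:layers} we show that raising probabilities by a factor of at most $R$ makes a layer cheaper by at most a factor $O(R)$. The square root of this factor becomes the regret. The remaining difficulty is that the order {\em within} a layer must also suit every $q$, and we cannot afford the logarithmic loss of a universal tour. This is the role of the sparsity $g$. Our bound on the length of a block worsens by $g^{1/3}$, while our bound on its mass improves by $g^{1/2}$. Since $1/3<1/2$, the blocks can be interleaved so that all sums over $g$ converge (Section~\ref{subsec:overall}).

\subsection{Bounds on the expected latency.}\label{subsec:tools}

For a tour $\sigma$ on $X\subseteq V$, let $\len_\sigma(q)$ be the expected length of the closed walk from $r$ through $A\cap X$ in the order $\sigma$. If $\sigma$ is a depth-first order of a rooted tree, this walk is at most twice as long as the subtree connecting $A\cap X$ to $r$.

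\begin{lemma}\label{lem:concat}
Let $\tau$ be the concatenation of tours $\sigma_1,\dots,\sigma_t$ on sets $X_1,\dots,X_t$, and let $L_i=\len_{\sigma_i}(q)$. Then
$$\elat_\tau(q)\le\sum_{v\in V}q_v\,d(r,v)+\sum_{i\le j}L_i\,q(X_j).$$
The first sum is at most $\post(q)$.
\end{lemma}
\begin{proof}
The latency of an active $v\in X_j$ is at most $d(r,v)$ plus the length of the closed walk through the active vertices before $v$. That length is independent of whether $v$ is active, and its expectation is at most $\sum_{i\le j}L_i$. The last claim holds because $v$ has latency at least $d(r,v)$ in any order.
\end{proof}

Let $\pc_A(z)$ be the minimum, over paths from $r$, of the length plus $z$ times the number of unvisited vertices of $A$. Let $\Phi_q(z)=\E[\pc_A(z)]$. This is non-decreasing in $q$ and in $z$. It is also concave in $z$ with $\Phi_q(0)=0$, so $\Phi_q(z)/z$ is non-increasing. For the vector $q$ under consideration, define $b:\D\to\mathbb R_+$ by
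\begin{equation}\label{eq:b}
\sqrt x\;b(x)=\sum_{z\le x}(x/z)^{1/4}\,\Phi_q(z).
\end{equation}
In particular $\Phi_q(x)\le\sum_{z\le x}\Phi_q(z)\le\sqrt x\,b(x)$. The next lemma is proved in Appendix~\ref{app:sum}.

\begin{lemma}\label{lem:sum}
We have $\sum_xb(x)^2\lesssim\post(q)$. Moreover, uniformly over real $c>0$ and $\theta\in\D$,
$$\sum_{x,x':\ x\le cx'}\sqrt{\frac{x}{cx'}}\;b(x)\,b(\theta x')\lesssim\post(q).$$
\end{lemma}

We now show that a locally sparse set is expensive to visit.

\begin{lemma}\label{lem:sparse}
Let $U\subseteq V$ and $z>0$. Suppose each $v\in U$ has a radius $\delta_v$ with
$$z\big(1+q(B(v,\delta_v)\cap U)\big)\le\delta_v\le d(r,v).$$
Then $z\,q(U)\le4\Phi_q(z)$.
\end{lemma}
\begin{proof}
Call $v\in A\cap U$ {\em good} if $B(v,\delta_v)$ contains at most $2\delta_v/z$ vertices of $A\cap U$. Given that $v$ is active, the expected number of these vertices is at most $\delta_v/z$. By Markov's inequality, the expected number of good vertices is at least $q(U)/2$.

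Consider a path from $r$ that visits $m$ good vertices. Scan them by non-increasing radius, and select each one that lies in no previously selected ball. The selected balls cover all $m$ vertices, so their radii sum to at least $mz/2$. Each selected $v$ is at distance at least $\delta_v$ from $r$ and from every other selected vertex. Hence the path has length at least $mz/2$. So $\pc_A(z)$ is at least $z/2$ times the number of good vertices, and we take expectations.
\end{proof}

Finally, let $N_\delta(Y)$ be the largest number of vertices of $Y$ that are at distance more than $\delta$ from each other and from $r$.

\begin{lemma}\label{lem:pack}
(a) $\delta\,\E[N_\delta(A)]\le\Phi_q(\delta)$. (b) If $T$ is rooted and $d(v,T)\le2x$ for all $v\in Y$, then $\delta N_\delta(Y)\le4d(T)$ for all $\delta\ge8x$.
\end{lemma}
\begin{proof}
For (a), each of the separated vertices costs at least $\delta$, whether it is visited or skipped. For (b), move each separated vertex to its nearest vertex of $T$. The images are more than $\delta/2$ from each other and from $r$, and a walk from $r$ of length at most $2d(T)$ visits them all.
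\end{proof}

\subsection{Analysis for the layers.}\label{subsec:layers}

Each completed pass of the inner loop of \textsc{Layers} deletes a center, and $U$ is empty once $x\ge\max_vd(r,v)$. So the procedure runs in polynomial time. Let $V_{\ge x}$ be the set of vertices with price at least $x$.

\begin{lemma}\label{lem:layers}
The output of \textsc{Layers}$(w)$ satisfies the following for all $x\in\D$ and $q\in[0,1]^V$.
\begin{itemize}
\item[(a)] $T_x$ is rooted and $d(T_x)\le6x\,w(V_x)$. Each $v\in V_x$ has $d(v,T_x)\le2x$ and $d(r,v)>x/2$.
\item[(b)] If $q\le\theta w$ with $\theta\ge1$, then $(x/\theta)\,q(V_{\ge x})\le32\,\Phi_q(x/\theta)$.
\item[(c)] If $w\le q$, then $x\,w(V_{\ge x})\le32\,\Phi_q(x)$.
\end{itemize}
Here $V_x=\emptyset$ and $T_x=\{r\}$ if there is no round with value $x$.
\end{lemma}
\begin{proof}
The first layer is empty, because in the first round every $d(r,v)$ exceeds both $x$ and $6x\,w(V)\ge2\pi(V)$. So each $v\in V_x$ survived round $x/2$, which gives $d(r,v)>x/2$. Each tree added to $T_x$ has length less than $6x$ times the weight moved with it. Each vertex of $V_x$ is within $2x$ of $r$ or of a center on $T_x$. This proves (a).

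For (b), let $U=V_{\ge2x}$ be the set left after round $x$. We will show
\begin{equation}\label{eq:left}
(x/\theta)\,q(U)\le16\,\Phi_q(x/\theta).
\end{equation}
This gives (b) with $2x$ in place of $x$. For values at or below the first round, $V_{\ge x}=V$ and (b) follows because $\Phi_q(z)/z$ is non-increasing. For all other values $V_{\ge x}$ is empty.

Split $U$ into the set $U'$ of vertices in no cell and the union $U''$ of the surviving cells. By maximality of $Z$, each $v\in U'$ has $w(B(v,x)\cap U')<1$. Also $d(r,v)>x$. So Lemma~\ref{lem:sparse} applies with $\delta_v=x$ and $z=x/(2\theta)$, and gives $(x/\theta)\,q(U')\le8\Phi_q(x/\theta)$.

Now consider $U''$. Centers are more than $2x$ apart, so each cell contains all the vertices counted when its center was chosen. Thus each cell has weight at least $1$. When the inner loop stops, Theorem~\ref{thm:gw} gives
$$2\pi(V)\le d(T)+2\pi(V\setminus T)\le2d(T')+2\pi(V\setminus T'),$$
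that is, $d(T')\ge\pi(T')$ for every rooted tree $T'$. Take a path from $r$ of length $\ell$ that meets surviving cells of total weight $W$. There are at most $W$ such cells, so their centers can be joined to the path at cost at most $2xW$. Hence $\ell+2xW\ge3xW$, or $\ell\ge xW$.

Call an active vertex of a surviving cell $C$ {\em good} if $|A\cap C|\le4\theta w(C)$. Given that the vertex is active, $|A\cap C|$ has expectation at most $1+\theta w(C)\le2\theta w(C)$. So the expected number of good vertices is at least $q(U'')/2$. A path visiting $m$ good vertices has $W\ge m/(4\theta)$, and hence length at least $mx/(4\theta)$. Therefore $(x/\theta)\,q(U'')\le8\Phi_q(x/\theta)$, which proves \eqref{eq:left}.

For (c), apply (b) to the probability vector $w$ with $\theta=1$, and use $\Phi_w\le\Phi_q$.
\end{proof}

\subsection{Overall analysis.}\label{subsec:overall}

We now finish the analysis of Algorithm~\ref{alg:box}, using the following lemma from Section~\ref{subsec:block}.

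\begin{lemma}\label{lem:block}
Fix an integer $k\ge1$. Given $X\subseteq V$, scales $y\le x$ in $\D$, and numbers $h_\delta\ge1$ for $y\le\delta<x$, procedure \textsc{BlockTour} finds in polynomial time a tour $\sigma$ on $X$ with the following property. For every $q$, and every rooted $T$ with $d(v,T)\le2x$ for all $v\in X$,
$$\len_\sigma(q)\lesssim d(T)+y\,q(X)+\sum_{y\le\delta<x}\delta\left(\frac{N_{2\delta}(X)}{h_\delta^k}+h_\delta\,\E[N_\delta(A\cap X)]\right).$$
The hidden constant depends only on $k$.
\end{lemma}

Fix $q\in\Q(p,R,1)$.

\begin{lemma}\label{lem:oneblock}
Let $X=V_{x,g}$ be a block, let $\sigma$ be its tour, and let $y=gx/R$. Then
$$q(X)\lesssim b(y)/\sqrt y\qquad\mbox{and}\qquad\len_\sigma(q)\lesssim g^{1/3}\sqrt x\;b(x).$$
\end{lemma}
\begin{proof}
We first show $y\,q(X)\le32\Phi_q(y)$, which implies the first claim. For $g=1$ this follows from Lemma~\ref{lem:layers}(b) with $\theta=R$. For $g>1$, each $v\in X$ fails the test in Step~\ref{step:g} for $g/2$. So some $\delta_v\in[y/2,x/2]$ has $p(B(v,\delta_v)\cap V_x)<2\delta_v/(gx)$. Since $q\le Rp$,
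$$1+q(B(v,\delta_v)\cap X)\le1+2\delta_v/y\le4\delta_v/y.$$
Also $\delta_v\le x/2<d(r,v)$. Lemma~\ref{lem:sparse} with $z=y/4$ now gives $y\,q(X)\le16\Phi_q(y)$.

For the length, apply Lemma~\ref{lem:block} with $T=T_x$. By Lemma~\ref{lem:layers}, both $d(T_x)$ and $x\,p(V_x)$ are $O(\Phi_q(x))$. Let $y\le\delta<x$. Balls of radius $\delta$ around vertices of $X$ that are more than $2\delta$ apart are disjoint. Each has $p$-mass at least $\delta/(gx)$ in $V_x$. So $\delta N_{2\delta}(X)\le gx\,p(V_x)\lesssim g\,\Phi_q(x)$. With Lemma~\ref{lem:pack}(a) and the choice of $h_\delta$, we obtain
$$\len_\sigma(q)\lesssim\Phi_q(x)+\Phi_q(y)+g^{1/3}\sum_{y\le\delta<x}\Big((\delta/x)^{1/2}\,\Phi_q(x)+(x/\delta)^{1/4}\,\Phi_q(\delta)\Big).$$
By \eqref{eq:b}, this is $O(g^{1/3}\sqrt x\,b(x))$.
\end{proof}

Fix $g$ and $g'$, and put $c=(g'/g)^{5/6}$. If block $V_{x,g}$ precedes or equals block $V_{x',g'}$, then $x\le cx'$. By Lemma~\ref{lem:oneblock}, the term for this pair in Lemma~\ref{lem:concat} is at most a constant times
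$$g^{1/3}\sqrt x\,b(x)\cdot\sqrt{\frac{R}{g'x'}}\;b\Big(\frac{g'x'}R\Big)=\sqrt R\,(gg')^{-1/12}\sqrt{\frac{x}{cx'}}\;b(x)\,b\Big(\frac{g'x'}R\Big).$$
Summing over $x$ and $x'$ with Lemma~\ref{lem:sum} gives $O(\sqrt R\,(gg')^{-1/12})\cdot\post(q)$. Since $g$ and $g'$ range over powers of two, the sum of $(gg')^{-1/12}$ is bounded. Hence $\elat_\tau(q)\lesssim\sqrt R\cdot\post(q)$.

\subsection{Constructing the Block Tours.}\label{subsec:block}

The procedure moves the vertices to fewer and fewer representatives, one scale at a time. Here is a single step.

\begin{lemma}\label{lem:map}
Given $\delta>0$ and $h\ge1$, one can compute a map $f$ from $X\cup\{r\}$ to itself, and a set $Z^*$ of at most $N_{2\delta}(X)/h^k$ vertices, such that:
\begin{itemize}
\item[(a)] $d(v,f(v))\le4\cdot3^k\delta$ for all $v$, and $f(v)=r$ whenever $d(r,v)\le2\delta$;
\item[(b)] if $Y$ has diameter at most $4\delta$, then $f(Y)$ has at most $kh$ vertices outside $Z^*\cup\{r\}$.
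\end{itemize}
\end{lemma}
\begin{proof}
Send the vertices within $2\delta$ of $r$ to $r$. Among the rest, choose a maximal set $Z_0$ with pairwise distances more than $2\delta$, and send each vertex to its nearest member of $Z_0$. Then $|Z_0|\le N_{2\delta}(X)$.

For $j=1,\dots,k$, let $s_j=8\cdot3^{j-1}\delta$ and perform the following round, starting with the pool $Z_{j-1}$ and $Z_j=\emptyset$. While some $u$ in the pool has more than $h$ pool vertices within distance $s_j$ (counting $u$), send these vertices to $u$, remove them from the pool, and add $u$ to $Z_j$. The vertices left in the pool {\em stop} and are not moved again. Clearly $|Z_j|\le|Z_{j-1}|/h$.

Let $f(v)$ be the final position of $v$ and let $Z^*=Z_k$. The total movement is at most $2\delta+\sum_js_j\le4\cdot3^k\delta$, which proves (a). By induction, the images of $Y$ that enter round $j$ have diameter at most $s_j$. So at most $h$ of them stop in that round, which proves (b).
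\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\delta_i=4^{(k+1)i}y$, and let $t\ge0$ be least with $\delta_t\ge x$. For $i<t$, let $f_i$ be the map of Lemma~\ref{lem:map} for $\delta_i$ and $h_{\delta_i}$. Let $Z\subseteq X$ be a maximal set of vertices that are more than $8x$ from each other and from $r$. Let $f_t$ send each vertex to its nearest member of $Z\cup\{r\}$. Put $\phi_0(v)=v$ and $\phi_{i+1}=f_i\circ\phi_i$. Since $1+4\cdot3^k\le4^{k+1}$, induction gives $d(v,\phi_i(v))\le\delta_i$ for $i\le t$.

Build a tree whose level $i\le t$ is a copy of $\phi_i(X)$, and whose level $t+1$ is a copy of $Z\cup\{r\}$. The parent of $u$ at level $i\le t$ is $f_i(u)$ at level $i+1$. Level $t+1$ is joined by a minimum spanning tree rooted at $r$. \textsc{BlockTour} returns level $0$ in depth-first order. It remains to bound the subtree connecting $A\cap X$ to the root.

By Lemma~\ref{lem:pack}(b), $2x|Z|\le d(T)$. So the minimum spanning tree has length at most $2(d(T)+2x|Z|)\le4d(T)$. An edge going up from level $i\le t$ has length $O(\delta_i)$, and has length zero if it starts at a copy of $r$. Level $0$ therefore contributes $O(y\,|A\cap X|)$.

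Now fix $i<t$ and write $\delta=\delta_i$. A maximal separated subset shows that $A\cap X$ is covered by $B(r,\delta)$ and at most $N_\delta(A\cap X)$ other balls of radius $\delta$. The map $\phi_i$ sends the first ball into $B(r,2\delta)$, and each other ball to a set of diameter at most $4\delta$. By Lemma~\ref{lem:map},
$$|\phi_{i+1}(A\cap X)\setminus\{r\}|\le N_{2\delta}(X)/h_\delta^k+kh_\delta\,N_\delta(A\cap X).$$
Each of these nodes contributes one edge of length $O(\delta_{i+1})=O(\delta)$. Summing over $i$ and taking expectations proves the lemma.
\end{proof}

\section{{\em A Priori} TRP with an Unknown Demand Level}\label{sec:ray}

Here we prove the upper bound in Theorem~\ref{thm:ray}. Different demand levels disagree about which vertices are expensive. We postpone a vertex if {\em any} level wants it postponed. With $K$ levels, this increases the waiting mass by a factor $O(K)$.

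\begin{lemma}\label{lem:merge}
Given $K\ge1$ functions $\rho_\lambda:V\to\D$, one can compute an ordered partition $X_1,\dots,X_t$ of $V$ with the following property. Fix any $\lambda$ and let $\xi_i=\max_{v\in X_i}\rho_\lambda(v)$. Then for every $\psi:\D\to\mathbb R_+$,
$$\sum_{i\le j}\psi(\xi_i)\,p(X_j)\le4K\sum_x\psi(x)\,p(\{\rho_\lambda\ge x\}).$$
\end{lemma}
\begin{proof}
Let $m_\lambda(v)=p(\{u:\rho_\lambda(u)\ge\rho_\lambda(v)\})$ and $m(v)=\min_\lambda m_\lambda(v)$. The parts are the non-empty sets $\{v:s\le m(v)<2s\}$ for $s\in\D$, in decreasing order of $s$.

For each $\lambda$, the set $\{m_\lambda<2s\}$ has $p$-mass less than $2s$, as one sees from its member with least $\rho_\lambda$. So part $s$ and all later parts together have $p$-mass less than $2Ks$. If part $s$ contains a vertex $v$ with $\rho_\lambda(v)=x$, then $s\le m_\lambda(v)=p(\{\rho_\lambda\ge x\})$. Summing $2Ks$ over such $s\in\D$ gives at most $4K\,p(\{\rho_\lambda\ge x\})$.
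\end{proof}

\paragraph{The algorithm.} Let $\LL$ be the set of $\lambda\in\D\cap[1,\Lambda]$ with $1\le\lambda p(V)\le n$. Its size $K$ is at most $1+\log_2\min\{\Lambda,n\}$. If $K=0$, return any tour. Otherwise let $\rho_\lambda$ be the prices from \textsc{Layers}$(\lambda p)$ for $\lambda\in\LL$, and apply Lemma~\ref{lem:merge}. For each $X_i$, compute the tree of Theorem~\ref{thm:gp} for the demands $\{p_v\}_{v\in X_i}$, and list $X_i$ in depth-first order. Concatenate these tours.

\paragraph{Analysis.} Let $q=\mu p\in\Q(p,1,\Lambda)$. Every tour has $\len(q)\le2\sum_vq_vd(r,v)$. So if $q(V)\le2$, every tour costs at most $5\post(q)$ by Lemma~\ref{lem:concat}. Otherwise there is a $\lambda\in\LL$ with $\lambda\le\mu\le2\lambda$. Let $V_x$ and $T_x$ refer to \textsc{Layers}$(\lambda p)$.

A tree edge with demand $m$ below it is needed with probability at most $f(m)=\min\{1,\mu m\}$. So the expected length $L_i$ of the tour on $X_i$ is at most a constant times the minimum $f$-cost for $X_i$. One candidate is a spanning tree of $\bigcup_{x\le\xi_i}T_x$, with each remaining vertex of $X_i$ attached to its nearest tree vertex. By Lemma~\ref{lem:layers}(a) and (c),
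$$L_i\lesssim\sum_{x\le\xi_i}\big(d(T_x)+2x\,q(V_x)\big)\le\sum_{x\le\xi_i}10x\,\lambda p(V_x)\lesssim\sqrt{\xi_i}\;b(\xi_i).$$
Lemma~\ref{lem:layers}(c) also gives $\lambda p(V_{\ge x})\lesssim b(x)/\sqrt x$. Using $q\le2\lambda p$ and Lemma~\ref{lem:merge} with $\psi(x)=\sqrt x\,b(x)$,
$$\sum_{i\le j}L_i\,q(X_j)\lesssim K\sum_x\sqrt x\,b(x)\cdot\lambda p(V_{\ge x})\lesssim K\sum_xb(x)^2\lesssim K\cdot\post(q).$$
Lemma~\ref{lem:concat} completes the proof.

\paragraph{Comparison with TSP.} For expected tour length, one application of Theorem~\ref{thm:gp} to all of $V$ already serves every level. To see this, follow \cite{ST08}: take a minimum spanning tree of $A\cup\{r\}$ and attach every other vertex to its nearest tree vertex. The expected $f$-cost is at most the expected spanning tree length plus $\E\big[\sum_{v\in A}d(v,(A\setminus\{v\})\cup\{r\})\big]$. Each term is at most the expected length of an optimal closed tour on $A\cup\{r\}$. So the depth-first order is within a constant factor of re-optimization for every $\mu$.

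\section{{\em A Priori} TRP with Both Kinds of Error}

Here we prove the upper bound in Theorem~\ref{thm:both}. Hidden constants may depend on $\epsilon$. Assume $R,\Lambda\in\D$, and put $\Gamma=R\Lambda$, $\LL=\{1,2,4,\dots,\Gamma\}$ and $K=|\LL|$. Every $q\in\Q(p,R,\Lambda)$ satisfies
\begin{equation}\label{eq:level}
q\le\Gamma p\qquad\mbox{and}\qquad\lambda p\le q\le2R\lambda p\quad\mbox{for some }\lambda\in\LL\mbox{ with }\lambda\le\Lambda.
\end{equation}

\subsection{Consistent prices.}

Let $x_\mu(v)$ be the price of $v$ in \textsc{Layers}$(\mu p)$. For $\mu\in\LL$ define
$$\rho_\mu(v)=\max_{\nu\in\LL}\;x_\nu(v)\cdot\min\{1,\nu/\mu\}.$$
Directly from the definition,
\begin{equation}\label{eq:consistent}
x_\mu\le\rho_\mu\qquad\mbox{and}\qquad\rho_{\mu'}\le\rho_\mu\le(\mu'/\mu)\,\rho_{\mu'}\quad\mbox{for }\mu\le\mu'.
\end{equation}
Moreover, for any probability vector $q'\le\theta\mu p$ with $\theta\ge1$,
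\begin{equation}\label{eq:mass}
(x/\theta)\;q'(\{\rho_\mu\ge x\})\le32K\,\Phi_{q'}(x/\theta).
\end{equation}
Indeed, $\rho_\mu(v)\ge x$ means that $x_\nu(v)\ge cx$ for some $\nu$, where $c=\max\{1,\mu/\nu\}$. Since $q'\le c\theta\nu p$, Lemma~\ref{lem:layers}(b) applies to each $\nu$ with $cx$ and $c\theta$, and we add the $K$ bounds.

\begin{lemma}\label{lem:anyset}
For any $Y\subseteq V$ one can compute a tour $\sigma$ on $Y$ with the following property. If $q$ and $\lambda$ satisfy \eqref{eq:level}, and $\rho_\lambda\le\xi$ on $Y$ for some $\xi\in\D$, then $\len_\sigma(q)\lesssim K^2\Gamma^\epsilon\sqrt\xi\;b(\xi)$.
\end{lemma}
\begin{proof}
Split $Y$ into the sets $X_y=\{v\in Y:\rho_\Gamma(v)=y\}$. Order $X_y$ by \textsc{BlockTour} with scales $4y$ and $4\Gamma y$, with $k=\lceil1/\epsilon\rceil$ and $h_\delta=\Gamma^{1/k}$. Concatenate these tours in any order.

Write $S(x)=\sum_{z\le x}\Phi_q(z)$. Fix a non-empty $X_y$ and put $\xi_y=\min\{\xi,\Gamma y\}$. By \eqref{eq:consistent}, we have $y\le\xi_y$, and each $v\in X_y$ has $x_\lambda(v)\le\xi_y$ and $x_\Gamma(v)\le y$. We bound the terms of Lemma~\ref{lem:block} in turn.
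\begin{itemize}
\item Let $T$ be the union of the $T_z$ with $z\le\xi_y$ from \textsc{Layers}$(\lambda p)$. It is within $2\xi_y$ of every vertex of $X_y$, and $d(T)\lesssim S(\xi_y)$ by Lemma~\ref{lem:layers}(a) and (c).
\item By \eqref{eq:mass} with $\mu=\Gamma$ and $\theta=1$, we have $y\,q(X_y)\lesssim K\Phi_q(y)$.
\item Let $T'$ be the union of the $T_z$ with $z\le y$ from \textsc{Layers}$(\Gamma p)$. It is within $2y$ of every vertex of $X_y$. Since $p\le q\le\Gamma p$, Lemma~\ref{lem:layers}(a) and (b) give $d(T')\le6\Gamma\sum_{z\le y}z\,q(V_z)\lesssim\Gamma S(y)$. By Lemma~\ref{lem:pack}(b), $\delta N_{2\delta}(X_y)/h_\delta^k\lesssim S(y)$ for all $\delta\ge4y$.
\item We have $\delta\,\E[N_\delta(A\cap X_y)]\lesssim S(\xi_y)$ for all $\delta$. For $\delta\ge8\xi_y$ this is Lemma~\ref{lem:pack}(b) applied to $T$. For smaller $\delta$ it follows from Lemma~\ref{lem:pack}(a) and $\Phi_q(\delta)\le8\Phi_q(\xi_y)$.
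\end{itemize}
There are at most $K$ scales $\delta$, so the tour on $X_y$ has expected length $O(K\Gamma^\epsilon S(\xi_y))$. Among the $y\le\xi$, exactly $K$ have $\xi_y=\xi$, and the others give distinct values of $\xi_y$. Hence
$$\sum_{y\le\xi}S(\xi_y)\le K\sum_{x\le\xi}S(x)=K\sum_{z\le\xi}\big(1+\log_2(\xi/z)\big)\Phi_q(z)\lesssim K\sqrt\xi\;b(\xi),$$
which proves the lemma.
\end{proof}

\subsection{Two master tours.}

In both constructions, each part is ordered by Lemma~\ref{lem:anyset}. Fix $q$ and $\lambda$ as in \eqref{eq:level}.

\paragraph{Arbitrary $\Lambda$.} Partition $V$ by applying Lemma~\ref{lem:merge} to $\{\rho_\mu\}_{\mu\in\LL}$. By \eqref{eq:mass} with $q'=\lambda p$, $\mu=\lambda$ and $\theta=1$, we have $\lambda p(\{\rho_\lambda\ge x\})\lesssim Kb(x)/\sqrt x$. As in Section~\ref{sec:ray},
\begin{equation}\label{eq:first}
\sum_{i\le j}L_i\,q(X_j)\lesssim K^2\Gamma^\epsilon\cdot RK\sum_x\sqrt x\,b(x)\cdot\lambda p(\{\rho_\lambda\ge x\})\lesssim K^4\Gamma^\epsilon R\cdot\post(q).
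\end{equation}

\paragraph{The case $\Lambda=R$.} Visit the parts $Y_z=\{\rho_R=z\}$ in increasing order of $z$. Since $\lambda\le R$, \eqref{eq:consistent} gives $\rho_\lambda\le zR/\lambda$ on $Y_z$. By Lemma~\ref{lem:anyset}, and by \eqref{eq:mass} with $\mu=R$ and $\theta=2\lambda$, the expected length and the mass of $Y_z$ satisfy
$$L_z\lesssim K^2\Gamma^\epsilon\sqrt{\frac{zR}\lambda}\;b\Big(\frac{zR}\lambda\Big),\qquad q(Y_z)\lesssim K\sqrt{\frac\lambda z}\;b\Big(\frac z{2\lambda}\Big).$$
Substitute $x=zR/\lambda$ and $x'=z'R/\lambda$. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:second}
\sum_{z\le z'}L_z\,q(Y_{z'})\lesssim K^3\Gamma^\epsilon\sqrt R\sum_{x\le x'}\sqrt{\frac x{x'}}\;b(x)\,b\Big(\frac{x'}{2R}\Big)\lesssim K^3\Gamma^\epsilon\sqrt R\cdot\post(q).
\end{equation}

\paragraph{Completing the proof.} For general $\Lambda$, let $R'$ be the least element of $\D$ with $R'\ge\max\{R,\sqrt{R\Lambda}\}$. Replacing the level $\lambda$ by $\min\{\lambda,R'\}$ shows that $\Q(p,R,\Lambda)\subseteq\Q(p,R',R')$. If $\Lambda\le R^3$, we use the second construction on this larger set, and then $\sqrt{R'}=O(F(R,\Lambda))$. Otherwise we use the first construction. In both cases the value of $\Gamma$ used is $O((R\Lambda)^2)$, and $K^4\lesssim\Gamma^\epsilon$. The bound follows from \eqref{eq:first}, \eqref{eq:second} and Lemma~\ref{lem:concat} after rescaling $\epsilon$.

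\section{Lower Bounds on the Regret}

All our instances place the vertices at the leaves of a star with center $r$. The vertices form {\em groups} $H_1,H_2,\dots$, and no leaf is shared by two groups. The leaves of $H_i$ are at distance $d_i$ from $r$. Every vector $q$ that we use is constant on each group. Call a group {\em thin} under $q$ if each of its leaves has $q$-mass at most $1$.

Fix a master tour $\tau$, which may interleave the groups. The {\em median} of $H_i$ is its $\lceil|H_i|/2\rceil$-th vertex in $\tau$. Write $i\prec j$ if the median of $H_i$ precedes that of $H_j$.

\begin{lemma}\label{lem:star}
$\displaystyle\elat_\tau(q)\ge\frac14\sum_{i\prec j,\ H_i\ \mathrm{thin}}d_i\,q(H_i)\,q(H_j)$.
\end{lemma}
\begin{proof}
Let $H_i$ be thin and $i\prec j$. The vertices of $H_i$ up to its median have mass at least $q(H_i)/2$. A leaf holding mass $m\le1$ of these vertices has one of them active with probability at least $1-e^{-m}\ge m/2$. So the expected number of such leaves is at least $q(H_i)/4$. Each adds at least $2d_i$ to the latency of every active vertex of $H_j$ from its median on. Those vertices have mass at least $q(H_j)/2$ and are independent of $H_i$. Different groups use different edges of the star, so the contributions add.
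\end{proof}

To bound $\opt$ from above we use Lemma~\ref{lem:concat}. Visiting $H_i$ leaf by leaf has expected length at most $2d_i$ times the smaller of $q(H_i)$ and its number of leaves. Regret is always at least $1$, so we may assume that the integers $k$, $K$ and $M$ below are at least $2$.

\paragraph{Instance for Theorem~\ref{thm:box}.} Let $k=\lfloor\sqrt R\rfloor$. There are $k$ groups, each a single leaf at distance $1$ with $k^2$ vertices, and $p\equiv1/k^2$. Let $q^j$ equal $1$ on $H_j$ and $p$ elsewhere. Visiting $H_j$ first shows $\opt(q^j)=O(k^2)$. All other groups are thin, so $\elat_\tau(q^j)\ge\frac14k^2\,|\{i:i\prec j\}|$. The last factor averages $(k-1)/2$ over $j$. So the average ratio is $\Omega(\sqrt R)$.

\paragraph{Instance for Theorem~\ref{thm:ray}.} Let $K=1+\lfloor\log_4\Lambda\rfloor$. For $j=1,\dots,K$, group $H_j$ has $4^j$ leaves at distance $2^{-j}$, each with $4^{K-j}$ vertices. So $n=K4^K$. Let $p\equiv4^{1-K}$ and $q^i=4^{i-1}p$ for $i=1,\dots,K$.

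Under $q^i$ every group has mass $4^i$, and $H_j$ has expected length at most $2\cdot2^{i-|i-j|}$. Visiting the groups in non-increasing order of $|i-j|$ gives
$$\opt(q^i)\le4^i+\sum_j2\cdot2^{i-|i-j|}\,(2|i-j|+1)\,4^i=O(8^i).$$
Group $H_i$ is thin under $q^i$, so $\elat_\tau(q^i)\ge\frac14\,8^i\,|\{j:i\prec j\}|$. The last factor averages $(K-1)/2$ over $i$. So the average ratio is $\Omega(\log\Lambda)$.

\paragraph{Instance for Theorem~\ref{thm:both}.} For $\Lambda\le R$ the first instance suffices, so assume $\Lambda\ge R$. Let $M=\lfloor F(R,\Lambda)\rfloor$ and $s=\min\{R,M^2\}$. Then $M\le s\le M^2$ and $M^4\le s\Lambda$. Group $H_1$ has $M^3$ leaves at distance $1$, each with one vertex. Group $H_2$ is one leaf at distance $M^2$ with $M^4$ vertices. Listing the values on $H_1$ and $H_2$, let
$$p=(M^{-2}/s,\ M^{-4}),\qquad q^1=(M^{-2},\ M^{-4}),\qquad q^2=(1,\ 1).$$
Both $q^1$ and $q^2$ lie in $\Q(p,R,\Lambda)$, with levels $1$ and $M^4/s$ respectively.

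Visiting $H_1$ first shows $\opt(q^1)=O(M^2)$, and visiting $H_2$ first shows $\opt(q^2)=O(M^6)$. If $2\prec1$, then $\elat_\tau(q^1)\ge M^3/4$, because $H_2$ is thin under $q^1$. If $1\prec2$, then $\elat_\tau(q^2)\ge M^7/4$, because $H_1$ is thin under $q^2$. So the average of the two ratios is $\Omega(M)$.

\medskip
In each case we bounded the average ratio over a fixed list of vectors, for every $\tau$. So the bounds also hold for the expected cost of a random master tour. This completes the proofs of Theorems~\ref{thm:box}, \ref{thm:ray} and~\ref{thm:both}.

\begin{thebibliography}{99}\small
\bibitem{ABHK11} A. Archer, M. Bateni, M. Hajiaghayi and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. {\em SIAM J. Comput.} 40, 2011.
\bibitem{AP90} B. Awerbuch and D. Peleg. Sparse partitions. {\em FOCS}, 1990.
\bibitem{BJO90} D. Bertsimas, P. Jaillet and A. Odoni. A priori optimization. {\em Oper. Res.} 38:1019--1033, 1990.
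\bibitem{BNPV23} J. Blauth, M. Neuwohner, L. Puhlmann and J. Vygen. Improved guarantees for the a priori TSP. {\em ISAAC}, 2023.
\bibitem{BCCPRS94} A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan and M. Sudan. The minimum latency problem. {\em STOC}, 1994.
\bibitem{CGRT03} K. Chaudhuri, B. Godfrey, S. Rao and K. Talwar. Paths, trees, and minimum latency tours. {\em FOCS}, 2003.
\bibitem{CPT25} M. Christalla, L. Puhlmann and V. Traub. Approximating asymmetric a priori TSP beyond the adaptivity gap. arXiv:2510.17595.
\bibitem{ES18} M. van Ee and R. Sitters. The a priori traveling repairman problem. {\em Algorithmica} 80:2818--2833, 2018.
\bibitem{GMP20} A. Ganesh, B. Maggs and D. Panigrahi. Robust algorithms for TSP and Steiner tree. {\em ICALP}, 2020.
\bibitem{GP10} A. Goel and I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. {\em FOCS}, 2010. Theorem numbering as in arXiv:1004.2291.
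\bibitem{GW95} M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. {\em SIAM J. Comput.} 24, 1995.
\bibitem{GKSS10} I. Gorodezky, R. Kleinberg, D. Shmoys and G. Spencer. Improved lower bounds for the universal and a priori TSP. {\em APPROX}, 2010.
\bibitem{GNN19} I. L. G{\o}rtz, V. Nagarajan and F. Navidi. Approximation algorithms for the a priori traveling repairman. arXiv:1901.06581.
\bibitem{GGLMSS08} F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski and M. Singh. Set covering with our eyes closed. {\em FOCS}, 2008.
\bibitem{GHR06} A. Gupta, M. Hajiaghayi and H. R\"acke. Oblivious network design. {\em SODA}, 2006.
\bibitem{JLNRS05} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. {\em STOC}, 2005.
\bibitem{KM00} D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. {\em FOCS}, 2000.
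\bibitem{MMT27} C. MacRury, T. Miyake and A. Toriello. Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.
\bibitem{ST08} D. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. {\em IPCO}, 2008.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Fix $A\ne\emptyset$. Let $\ell_1\ge\dots\ge\ell_m>0$ be the latencies in an optimal tour of $A$, and let $\ell_{m+1}=0$. For real $t>0$, the indices $i$ with $\ell_i/i>t$ form an initial segment $1,\dots,k(t)$.

If $t<\ell_1$, then $k=k(t)\ge1$, and skipping the last $k$ vertices of the tour gives
$$\pc_A(t)\le\ell_{k+1}+tk\le t(k+1)+tk\le3tk.$$
If $t\ge\ell_1$, we use $\pc_A(t)\le\ell_1$. Since $k^2=\sum_{i\le k}(2i-1)$,
$$\int_0^\infty\frac{\pc_A(t)^2}{t^2}\,dt\le9\sum_{i=1}^m(2i-1)\frac{\ell_i}i+\ell_1\le18\sum_{i=1}^m\ell_i.$$
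Taking expectations and using Jensen's inequality, $\int_0^\infty\Phi_q(t)^2t^{-2}\,dt\le18\post(q)$.

Let $a(z)=\Phi_q(z)/\sqrt z$ for $z\in\D$. As $\Phi_q$ is non-decreasing, $a(z)^2\le2\int_z^{2z}\Phi_q(t)^2t^{-2}\,dt$. So $\|a\|_2^2\le36\post(q)$. By \eqref{eq:b}, $b(x)=\sum_{j\ge0}2^{-j/4}a(2^{-j}x)$. The triangle inequality in $\ell_2(\D)$ now gives $\|b\|_2\lesssim\|a\|_2$, which is the first claim.

For the second claim, group the terms by the ratio $x/x'=2^j$. By Cauchy--Schwarz, each group contributes at most $\sqrt{2^j/c}\;\|b\|_2^2$. The sum of $\sqrt{2^j/c}$ over all integers $j$ with $2^j\le c$ is at most $1/(1-2^{-1/2})$. \qed

\end{document}
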